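# The Geometry of Learning from Cropped Views: An Information-Theoretic Analysis of Projected Multi-Reference Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifting and cropping are standard ways to produce views of a signal. We ask how many noisy views are needed to learn the signal when the shifts are hidden. For a Gaussian signal of length $L$ and a mask of $k=\omega(\log L)$ coordinates, Romanov, Bendory and Ordentlich (2021) conjectured that hidden shifts cost nothing at high accuracy, provided a single view can be located inside the known signal. We settle this conjecture: it is true for almost every mask and false for short contiguous windows. We split the energy of the data into three terms: (1) a divergence from pure noise, (2) the information about the signal that survives orbit averaging, and (3) the information about the shifts. We compute all three to first order for every mask. For masks with a spectral gap, this yields the exact asymptotic sample complexity at every accuracy. For windows, the conjecture holds if and only if $k=\Omega(\log^2L)$. When $k=o(\log^2L)$, the sample complexity is $(1+o(1))L\log L/k$, which exceeds the conjectured value by an unbounded factor.

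## 1 Introduction

Many learning problems supply partial, transformed copies of an object without recording the transformations. Examples include random crops in self-supervised learning, particle images in electron microscopy, and reads in genome sequencing. The learner must work out how the views fit together while learning what they show.

Projected multi-reference alignment is a basic model of this task. Each view is obtained by shifting a signal at random, keeping the coordinates in a fixed mask, and adding Gaussian noise. Without a mask, Romanov, Bendory and Ordentlich [2] found a signal-to-noise threshold above which hidden shifts do not change the sample complexity at high accuracy. With a mask, they proved the corresponding lower bound and conjectured that it is tight.

The mask adds a difficulty. At the conjectured sample size there are fewer views than possible shifts, and each view may show a vanishing fraction of the signal. The learner therefore has to assemble fragments whose individual coordinates are almost pure noise.

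Our starting point is the analysis of data augmentation by Bouyahia, LeBlanc and Marchand [1]. They separate a distributional divergence, an orbit-averaged mutual information, and the mutual information carried by the sampled transformations. They then control these terms through the geometry of the transformations. We apply this separation to the views, where it becomes an identity whose terms can be evaluated.

**Contributions.** We determine the three terms for every mask (Theorem 5.1). They exhibit a threshold in the sample size that does not depend on the shape of the mask. Below it, nothing can be learned. Above it, the views can be aligned locally (Theorem 5.2).

The geometry of the mask decides whether local alignment extends to the whole signal. A spectral gap suffices, and gives the exact sample complexity at every accuracy (Theorem 6.1). This proves the conjecture for almost every mask, throughout the conjectured range of sizes (Corollary 6.1). For contiguous windows, we prove the conjecture when $k=\Omega(\log^2L)$ and refute it otherwise (Theorem 6.2).

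## 2 Related work

**Multi-reference alignment.** In fixed dimension and at high noise, sample complexity is governed by the order of the moments that identify the signal [4, 5]. Recent work on projected models also proceeds through moments [6, 7]. Dou, Fan and Zhou [9] give dimension-dependent minimax rates without a mask. The closest work is [2], which poses our problem; we know of no published upper bound matching its lower bound for masked views. Our estimator for windows adapts the search over a net, followed by alignment and averaging, used in [2, 3].

**Cropping can prevent recovery.** If the mask is a proper subgroup, the signal is not identifiable up to a single shift [8], so some nondegeneracy is implicit in the conjecture. Our counterexample uses windows, for which recovery is possible. Its obstruction is the coverage bound of Lander and Waterman [10], studied information-theoretically in [11]. Denoising groups of reads before assembling them is an idea of [12], where the noise per symbol is fixed. Here that noise diverges.

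**Information-theoretic thresholds.** Moment bounds on likelihood ratios locate thresholds in clustering [13], and all-or-nothing transitions are known in sparse estimation [14, 15]. We also use perceptron-based compression [16], Maurey's sampling method [17], and the expansion of random Cayley graphs [18].

## 3 Preliminaries

### 3.1 Notation

Logarithms are natural, $x_+=\max\{x,0\}$, and limits are taken as $L\to\infty$. We write $a\sim b$ if $a/b\to1$, and "whp" for "with probability tending to one". A bound with error $o(L)$ holds whp if it holds whp with error $\delta L$ for every fixed $\delta>0$. Signals are indexed by $\mathbb Z_L$, and $(R_bx)_t=x_{t+b}$. The standard Gaussian measure on $\mathbb R^L$ is $\gamma$.

### 3.2 Information contraction under orbit averaging

Suppose $Y$ is generated from $X$ and independent transformations $E$. Hiding $E$ replaces the channel $P_{Y|X,E}$ by its average $P_{Y|X}$. The chain rule gives the information lost:
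$$I(X,E;Y)-I(X;Y)=\mathbb E\,D_{\rm KL}(P_{Y|X,E}\,\|\,P_{Y|X})=I(E;Y\mid X).\tag{1}$$
This is the contraction identity used in [1, Proposition 6.2].

## 4 Problem setup

### 4.1 Cropped views

A *mask* is a known set $S\subseteq\mathbb Z_L$ of size $k$. The crop of $x$ at $a$ is $x[a]=(x_{a+s})_{s\in S}$. The learner observes $Y=(Y_1,\dots,Y_n)$, where
$$Y_i=X[G_i]+\sigma N_i .$$
Here $X$ has law $\gamma$, the shifts $E=(G_1,\dots,G_n)$ are uniform on $\mathbb Z_L$, the $N_i$ are standard Gaussian, and all are independent. As in [2], we assume throughout that
$$\frac{k}{\log L}\to\infty,\qquad \sigma^2=\frac{k}{\alpha\log L},\qquad \alpha>2\text{ fixed}.$$
In particular, $\sigma\to\infty$. The condition $\alpha>2$ lets a learner who knows $X$ recover the shift of a view.

### 4.2 Sample complexity

For $\varepsilon\in(0,1)$, define
$$\mathcal R(n)=\inf_{\hat x}\ \mathbb E\min_b\frac{\|X-R_b\hat x(Y)\|^2}{L},\qquad n^*(\varepsilon)=\min\{n:\mathcal R(n)\le\varepsilon\}.$$
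The risk is nonincreasing in $n$, and allowing randomized estimators does not change it. We measure sample size in the unit
$$n_0=\frac{L\sigma^2}{k}=\frac{L}{\alpha\log L},\qquad \tau_L=\frac n{n_0}.$$
The normalized coverage of position $t$ is $v_t=\sigma^{-2}\#\{i:t\in G_i+S\}$. Thus $\sum_tv_t=\tau_LL$.

With known shifts, the sample complexity is asymptotic to $(1/\varepsilon-1)n_0$. Theorem 2.3 of [2] gives this as a lower bound for hidden shifts, and is followed by the conjecture that it is tight as $\varepsilon\to0$.

**Conjecture 4.1** ([2]). *Under the assumptions above,* $\displaystyle\lim_{\varepsilon\to0}\lim_{L\to\infty}\frac{n^*(\varepsilon)}{n_0/\varepsilon}=1.$

## 5 Information-theoretic limits for every mask

### 5.1 A three-term decomposition

Let $P_0$ be the law of $(\sigma N_1,\dots,\sigma N_n)$. The quantity $\mathbb E\,D_{\rm KL}(P_{Y|X,E}\|P_0)$ equals $nk/(2\sigma^2)$. It also equals $D_{\rm KL}(P_Y\|P_0)+I(X,E;Y)$. By (1),
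$$\frac{\tau_LL}{2}=\underbrace{D_{\rm KL}(P_Y\|P_0)}_{\text{Divergence from noise}}+\underbrace{I(X;Y)}_{\text{Orbit-averaged MI}}+\underbrace{I(E;Y\mid X)}_{\text{Shift MI}}.\tag{2}$$
The last term is at most $n\log L=\tau_LL/\alpha$. The middle term is at most
$$I(X;Y\mid E)=\tfrac12\,\mathbb E\sum_t\log(1+v_t)\le\tfrac L2\log(1+\tau_L).$$
Therefore
$$D_{\rm KL}(P_Y\|P_0)\ge\frac L2\,g(\tau_L)_+,\qquad g(\tau)=\Big(1-\frac2\alpha\Big)\tau-\log(1+\tau).\tag{3}$$
The convex function $g$ has a unique positive zero $\tau_\alpha$. It is negative on $(0,\tau_\alpha)$ and positive afterwards. For example, $\tau_3\approx5.71$ and $\tau_4\approx2.51$.

**Theorem 5.1.** *Let $n/n_0\to\tau\in(0,\infty)$. For every sequence of masks,*
$$\frac{D_{\rm KL}(P_Y\|P_0)}L\to\frac{g(\tau)_+}2,\qquad \frac{I(E;Y\mid X)}L\to\frac\tau\alpha,$$
$$\frac{I(X;Y)}L\to\frac12\min\Big\{\Big(1-\frac2\alpha\Big)\tau,\ \log(1+\tau)\Big\}.$$

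See Appendix B.1 for the proof.

**Remark 1 (The two branches).** Each view supplies $\frac\alpha2\log L$ nats, of which $\log L$ describe its shift. The first branch adds up the remainders. The second is the information available with known shifts.

### 5.2 A threshold for local alignment

A *replica* $(X',E')$ is a fresh draw from the posterior of $(X,E)$ given $Y$. The triples $(X',E',Y)$ and $(X,E,Y)$ have the same law.

**Theorem 5.2.** *Let $n/n_0\to\tau\in(0,\infty)$, with any sequence of masks.*

*(i) If $\tau<\tau_\alpha$, then $\mathcal R(n)\to1$.*

*(ii) If $\tau>\tau_\alpha$, then whp there is a map $\Delta:\mathbb Z_L\to\mathbb Z_L$ such that*
$$G_i'-G_i=\Delta(G_i'+s)$$
*for all but $o(nk)$ pairs $(i,s)\in[n]\times S$.*

*Moreover, $\liminf n^*(\varepsilon)/n_0\ge\max\{\tau_\alpha,1/\varepsilon-1\}$ for every $\varepsilon\in(0,1)$.*

See Appendix B.2 for the proof.

**Remark 2 (Local and global alignment).** Part (ii) says that views placed over a common position almost always have the same displacement from their true locations. Recovering the signal requires one displacement to be shared across the whole circle.

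## 6 Global alignment via the geometry of the mask

### 6.1 Masks with a spectral gap

Define
$$\operatorname{gap}(S)=1-\max_{\xi\ne0}\Big|\frac1k\sum_{s\in S}e^{2\pi \mathrm i\xi s/L}\Big|^2 .$$
When the gap is bounded below, every balanced partition of the positions splits many crops. This rules out large regions with different displacements.

**Theorem 6.1.** *Suppose $\liminf\operatorname{gap}(S)>0$. If $n/n_0\to\tau>\tau_\alpha$, then $\mathcal R(n)\to1/(1+\tau)$. Hence, for every $\varepsilon\in(0,1)$,*
$$n^*(\varepsilon)\sim\max\Big\{\tau_\alpha,\ \frac1\varepsilon-1\Big\}\,n_0,$$
*and Conjecture 4.1 holds.*

**Corollary 6.1.** *Fix $c>0$. Theorem 6.1 applies to*

1. *all but a vanishing fraction of the masks of size $k$, for every $k=\omega(\log L)$;*
2. *every mask with $k\ge(\frac12+c)L$;*
3. *every mask with $k\ge cL$, when $L$ is prime.*

See Appendix B.3 for both proofs.

### 6.2 Contiguous windows

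A window of length $o(L)$ has vanishing gap. A few breaks in the alignment can then ruin the estimate, so we need control at every location.

**Theorem 6.2.** *Let $S=\{0,\dots,k-1\}$.*

*(i) If $k=o(\log^2L)$, then $n^*(\varepsilon)\sim L\log L/k$ for every $\varepsilon\in(0,1)$.*

*(ii) For every $\kappa>0$ there is $\varepsilon_0=\varepsilon_0(\alpha,\kappa)>0$ such that, if $k\ge\kappa\log^2L$, then $n^*(\varepsilon)\sim(1/\varepsilon-1)n_0$ for every $\varepsilon<\varepsilon_0$.*

*Thus Conjecture 4.1 holds for windows if and only if $k=\Omega(\log^2L)$.*

See Appendix B.4 for the proof.

**Remark 3 (Equal information, different risk).** Take $k=\lfloor\log^{3/2}L\rfloor$ and $\tau>\tau_\alpha$. A window and a typical scattered mask give the same limits in Theorem 5.1. Yet the risk tends to $1/(1+\tau)$ for the scattered mask and to $1$ for the window.

## 7 Conclusion

We settled the conjecture of Romanov, Bendory and Ordentlich by separating information about the signal from information about the shifts. The resulting threshold is the same for all masks, while global recovery depends on their geometry. We have not classified masks of vanishing gap other than windows, and for general long windows the exact formula is proved only for small $\varepsilon$. Our estimators use posterior sampling or exhaustive search. Whether efficient algorithms can match them remains open.

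## A Technical Lemmas

**Lemma A.1** (Concentration [19, 20]).

*(a) If $\|A\|_{\rm op}\le1$, $\|A\|_F^2\le k$ and $0<\delta\le1$, then $\mathbb P(|X^\top AX-\operatorname{tr}A|>\delta k)\le2e^{-c\delta^2k}$, with $c>0$ universal.*

*(b) A $C$-Lipschitz function of a standard Gaussian vector has variance at most $C^2$. Each tail at distance $x$ from its mean has probability at most $e^{-x^2/(2C^2)}$.*

*(c) A function of independent variables with bounded differences $c_j$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum_jc_j^2)$.*

*(d) Let $B$ be a sum of independent Bernoulli variables with $\mathbb EB=\nu$. Then $e^{-\nu}(e\nu/x)^x$ bounds $\mathbb P(B\ge x)$ for $x\ge\nu$, and $\mathbb P(B\le x)$ for $0<x\le\nu$.*

**Lemma A.2** (Typical signals and shifts). *Whp, with $\mu=(\log L/k)^{1/4}$,*
$$\big|\langle X[a],X[b]\rangle/k-\mathbf 1_{a=b}\big|\le\mu\quad\text{for all }a,b.\tag{4}$$
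*If $n=o(L)$, then whp no shift occurs more than $\log L$ times. If $\tau_L\to\tau$, then each fixed moment of $v_t$ is bounded, and whp $\sum_t(v_t-\tau)^2=o(L)$ and $\max_tv_t=o(\log L)$.*

*Proof.* The first two claims follow from Lemma A.1(a) and (d) by union bounds. The variable $\sigma^2v_t$ is binomial with mean $\tau_L\sigma^2$. Hence $\operatorname{Var}v_t\le\tau_L/\sigma^2$, and $\mathbb P(v_t\ge y)\le e^{-\sigma^2y}$ for $y\ge8\tau_L$. The other claims follow because $\sigma\to\infty$. ∎

**Lemma A.3** (Few matches). *Let $z,z_1,\dots,z_r$ have squared norms at most $2k$, and let $\rho>0$. Suppose $\langle z,z_j\rangle\ge\rho k$ for all $j$, and $\langle z_j,z_{j'}\rangle\le\rho^2k/4$ for $j\ne j'$. Then $r\le8/\rho^2$.*

*Proof.* Cauchy–Schwarz applied to $z$ and $\sum_jz_j$ gives $r^2\rho^2k^2\le2k(2rk+r^2\rho^2k/4)$. ∎

**Lemma A.4** (Template matching). *There is $\delta_\alpha\in(0,0.1)$ with the following property. Fix $X$ satisfying (4), and $x$ with $\|x[a]-X[a]\|\le\delta_\alpha\sqrt k$ for all $a$. Then $\arg\max_a\langle Y_1,x[a]\rangle=G_1$ whp, uniformly in $X$ and $x$.*

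*Proof.* Write $\delta=\delta_\alpha$. Given $G_1$, the score at $a$ is Gaussian. Its mean is within $2\delta k$ of $k\mathbf 1_{a=G_1}$, and its variance is at most $(1+2\delta)^2k^2/(\alpha\log L)$. The correct score exceeds $(1-3\delta)k$ whp. Each other score does so with probability at most
$$L^{-\alpha(1-5\delta)^2/(2(1+2\delta)^2)}.$$
This is $o(1/L)$ for small $\delta$, since $\alpha>2$. ∎

**Lemma A.5** (Orthogonal copies). *Let $Y$ be measurable with respect to a $\sigma$-field $\mathcal F$, and let $X'$ be a conditionally independent copy of $X$ given $\mathcal F$. If $\max_b\langle X',R_bX\rangle\le o(L)$ whp, then $\mathcal R(n)\to1$.*

*Proof.* For an estimator $\hat x$, put $C=\max_b\langle\hat x,R_bX\rangle/(\|\hat x\|\sqrt L)$, with $C=0$ if $\hat x=0$. Its loss is at least $\|X\|^2/L-C_+^2$.

Suppose $\mathbb P(C\ge\rho)\ge\delta$ along a subsequence, with $\rho,\delta>0$. Take a fixed number $r>8/\rho^2$ of conditionally independent copies. By Jensen's inequality, all have $C\ge\rho$ with probability at least $\delta^r$. Whp their maximizing shifts have pairwise inner products at most $o(L)$. This contradicts Lemma A.3, with $L$ in place of $k$.

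So the loss is at least $1-o(1)$ whp. The estimator $0$ has risk $1$. ∎

**Lemma A.6** (Alignment suffices). *Let $\tau_L\to\tau$. Then $\liminf\mathcal R(n)\ge1/(1+\tau)$. If some estimator whp recovers all but $o(n)$ of the $G_i$, up to a common shift, then $\mathcal R(n)\to1/(1+\tau)$.*

*Proof.* Given $(Y,E)$, the $X_t$ are independent Gaussians with variances $1/(1+v_t)$. These sum to at least $L/(1+\tau_L)$. By Lemma A.1(b) and a union bound, any estimator whp satisfies
$$\min_b\|X-R_b\hat x\|\ge\sqrt{L/(1+\tau_L)-1}-2\sqrt{\log L}.$$
This proves the lower bound.

For $B\subseteq[n]$, define
$$y^B(E)_t=\sigma^{-2}\sum_{i\in B}\ \sum_{s:\,G_i+s=t}Y_i(s)=u_t^BX_t+\sqrt{u^B_t}\,\xi^B_t .$$
Here $u^B_t\le v_t$ is the normalized coverage by $B$, and $\xi^B$ is standard Gaussian given $(X,E)$. Write $y=y^{[n]}$. By Lemma A.2, $\mathbb E\|y(E)/(1+\tau)-X\|^2/L\to1/(1+\tau)$, and $\mathbb E\,y(E)_t^4$ is bounded.

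If $|B|\le\delta n$, then $\sum_tu_t^B\le\delta\tau_LL$, so
$$\sum_t(u_t^BX_t)^2\le(\delta\tau_LL)^{1/2}\Big(\sum_tv_t^3X_t^4\Big)^{1/2}.$$
The last sum has mean $O(L)$. By Lemma A.1(b) and a union bound over the $2^n$ sets, whp the noise part of every such $y^B$ has norm at most $\sqrt{\delta\tau_LL}+\sqrt{2n\max_tv_t}$. The second summand is $o(\sqrt L)$.

Thus whp $\|y^B(E)\|^2=o(L)$ uniformly over sets of size $o(n)$. The same holds for a replica $E'$, because $(E',Y)$ and $(E,Y)$ have the same law.

Both $E$ and $E'$ agree with the assumed estimator up to a shift and $o(n)$ errors. Hence whp $G'_i=G_i+b$ for some $b$ and all $i$ outside a set $B$ of size $o(n)$. Then
$$R_by(E')-y(E)=R_by^B(E')-y^B(E)$$
has squared norm $o(L)$. The fourth-moment bound gives the same conclusion in expectation. So $y(E')/(1+\tau)$ attains the stated risk. ∎

**Lemma A.7.** *For $\tau>0$ there is $c_\tau>0$ such that, whenever $0\le m\le\min\{u,\tau\}$,*
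$$\frac{u(1+m)}{1+u}-\log(1+u)-\frac{2u}\alpha\le\frac u\tau\,g(\tau)-c_\tau(u-m).$$

*Proof.* Let $\phi(u)=\log(1+u)/u=\int_0^1(1+su)^{-1}ds$. Subtracting the left side from $ug(\tau)/\tau$ gives
$$D=u\Big[\frac{u-m}{1+u}+(\tau-u)\int_0^1\frac{s\,ds}{(1+su)(1+s\tau)}\Big].$$
If $u\le\tau$, then
$$D\ge\frac{u(\tau-m)}{2(1+\tau)^2}\ge\frac{\tau(u-m)}{2(1+\tau)^2}.$$
If $u>\tau$, the integral is at most $\phi(\tau)/(1+u)$, because $s/(1+su)\le1/(1+u)$. Since $u-\tau\le u-m$, we get $D\ge\frac\tau{1+\tau}(1-\phi(\tau))(u-m)$, and $\phi(\tau)<1$. ∎

## B Proofs

### B.1 Proof of Theorem 5.1

We show that (3) is tight. Put $\lambda_i(z)=\exp\big((\langle Y_i,z\rangle-\|z\|^2/2)/\sigma^2\big)$. The likelihood ratio of the data is
$$\Lambda=\frac{dP_Y}{dP_0}(Y)=L^{-n}\sum_{a\in\mathbb Z_L^n}\int\prod_{i=1}^n\lambda_i(x[a_i])\,\gamma(dx).$$
The *weight* of a set of pairs $(x,a)$ is its contribution to $\Lambda$. Its posterior probability is its weight divided by $\Lambda$.

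Let $K=\{x:\|x[a]\|^2\le2k\text{ for all }a\}$. This set is closed and convex, and $\|x\|^2\le2L$ on it. By (4), $\gamma(K)\to1$.

A *placement* is a pair $p=(J,(a_i)_{i\in J})$ with $J\subseteq[n]$ and $a_i\in\mathbb Z_L$. Fix $\rho\in(0,1)$. The *matched part* of $(x,a)\in K\times\mathbb Z_L^n$ is the restriction of $a$ to
$$J=\{i:\langle X[G_i],x[a_i]\rangle\ge\rho k\}.$$
Let $\mathcal P$ be the set of all matched parts. It depends on $(X,E)$ but not on the noise.

**Step 1: whp $|\mathcal P|=e^{o(L)}$.** Work on the events of Lemma A.2, and let $p$ be the matched part of $(x,a)$. For $i\in J$, define $z_i\in\mathbb R^L$ by $\langle z_i,w\rangle=\langle X[G_i],w[a_i]\rangle$. Then $\|z_i\|^2\le2k$.

Start from $w=0$. While some $i\in J$ has $\langle z_i,w\rangle<\rho k/2$, replace $w$ by the projection of $w+\rho z_i/4$ onto $K$. Each update lowers $\|w-x\|^2$ by at least
$$\frac\rho2\cdot\frac{\rho k}2-\frac{\rho^2}{16}\cdot2k=\frac{\rho^2k}8 .$$
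So there are at most $16L/(\rho^2k)$ updates. The final $w$ is determined by the sequence of pairs $(i,a_i)$ used. The number of possible outcomes is therefore at most
$$(1+nL)^{16L/(\rho^2k)}=e^{o(L)}.$$

Given $w$, let $N(\ell)=\#\{a:\langle X[\ell],w[a]\rangle\ge\rho k/2\}$. By (4) and Lemma A.3, each $a$ is counted for at most $32/\rho^2$ values of $\ell$. No shift occurs more than $\log L$ times, so $\sum_iN(G_i)\le32L\log L/\rho^2$. The number of placements ending at $w$ is at most
$$\prod_i(1+N(G_i))\le\Big(1+\frac{32L\log L}{\rho^2n}\Big)^n=e^{O(n\log\log L)}=e^{o(L)}.$$

**Step 2: a uniform bound on the signal contribution.** Associate with $p$ the matrix
$$M_p=\sigma^{-2}\sum_{i\in J}\sum_{s\in S}e_{a_i+s}\,e_{G_i+s}^\top .$$
For a nonnegative matrix $M$ with row sums $u_t$, define the quadratic form
$$q_M(x)=\sum_t\frac{(Mx)_t^2}{1+u_t},\qquad\text{so that}\qquad\operatorname{tr}q_M=\sum_{t,t'}\frac{M(t,t')^2}{1+u_t}.$$
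We claim that whp, simultaneously for all placements,
$$q_{M_p}(X)\le\operatorname{tr}q_{M_p}+o(L).\tag{5}$$

Condition on $E$ with $\sum_tv_t^2=O(L)$, and write $M=M_p$. We have $\operatorname{tr}q_M\le\sum_tu_t=\tau_LL|J|/n$. Column $t$ of $M$ sums to at most $v_t$, so Cauchy–Schwarz gives $q_M(x)\le\sum_tv_tx_t^2$.

Let $\bar X$ be $X$ clipped coordinatewise to $[-h,h]$, with $h\ge1$. Then
$$\mathbb E\max_pq_{M_p}(X-\bar X)\le\tau_LL\,\mathbb E(|X_0|-h)_+^2 .$$
This is an arbitrarily small multiple of $L$ for large $h$. Since $\sqrt{q_M}$ is a seminorm, it suffices to prove (5) for $\bar X$ with $h$ fixed.

Keep each index of $J$ independently with probability $1/\sigma$. Call the resulting placement $\tilde p$, and set $\tilde M=\sigma M_{\tilde p}$, which has mean $M$. Let $\tilde u_t$ and $\tilde v_t$ be its row and column sums. Each view contributes at most one entry to each row and column. So, over the subsampling, the three quantities
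$$(\tilde u_t-u_t)^2,\qquad\|\tilde M(t,\cdot)-M(t,\cdot)\|^2,\qquad h^{-2}\big((\tilde M-M)\bar X\big)_t^2$$
have mean at most $u_t/\sigma$. Also $\mathbb E\tilde v_t^2\le v_t^2+v_t/\sigma$.

On the convex set $\{(y,u):|y|\le hu\}$, the function $y^2/(1+u)$ has partial derivatives bounded by $2h$ and $h^2$. Hence
$$\mathbb E\Big[|q_{\tilde M}(\bar X)-q_M(\bar X)|+|\operatorname{tr}q_{\tilde M}-\operatorname{tr}q_M|\Big]\le6h^2\sum_t\sqrt{u_t/\sigma}=O(L/\sqrt\sigma).$$
By Markov's inequality, some $\tilde p$ has error $O(L/\sqrt\sigma)$, uses at most $4n/\sigma$ views, and satisfies $\sum_t\tilde v_t^2\le CL$. Here $C$ depends only on $\tau$.

The placements with the last two properties form a family that does not depend on $X$. Its size is at most $(1+nL)^{4n/\sigma}=e^{o(L)}$. For each member, $q_{\tilde M}(\bar X)$ has mean at most $\operatorname{tr}q_{\tilde M}$ and bounded differences $4h^2\tilde v_t$. By Lemma A.1(c), it exceeds its mean by $\delta L$ with probability $e^{-\Omega(L)}$. A union bound proves (5).

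**Step 3: the weight of a matched part.** Let $\Lambda_p$ be the weight of the pairs whose matched part is $p$. Gaussian integration gives
$$W_p:=L^{-|J|}\int\prod_{i\in J}\lambda_i(x[a_i])\,\gamma(dx)=L^{-|J|}\prod_t\frac1{\sqrt{1+u_t}}\exp\Big(\frac{y_t^2}{2(1+u_t)}\Big).$$
Here $y_t=(M_pX)_t+\sqrt{u_t}\,\xi_t$, and $\xi$ is standard Gaussian given $(X,E)$.

We have $\mathbb E[\lambda_i(z)\mid X,E]=\exp(\langle X[G_i],z\rangle/\sigma^2)$. For an unmatched view, this is at most $e^{\rho k/\sigma^2}$. Integrating out the noise of the views outside $J$ gives
$$\mathbb E[\Lambda_p/W_p\mid X,E]\le e^{\rho\tau_LL}.$$
By Step 1 and Markov's inequality, whp $\log\Lambda_p\le\log W_p+\rho\tau L+o(L)$ for all $p\in\mathcal P$.

The norm $\big(\sum_ty_t^2/(1+u_t)\big)^{1/2}$ is $1$-Lipschitz in $\xi$. Its conditional second moment is $q_{M_p}(X)+\sum_tu_t/(1+u_t)$. Also $|J|\log L=\sum_tu_t/\alpha$. Lemma A.1(b), Step 1 and (5) therefore give, whp for all $p\in\mathcal P$,
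$$2\log W_p\le\sum_t\Big[\frac{u_t+\sum_{t'}M_p(t,t')^2}{1+u_t}-\log(1+u_t)-\frac{2u_t}\alpha\Big]+o(L).$$

Let $m_t=\max_{t'}M_p(t,t')$, so that $\sum_{t'}M_p(t,t')^2\le u_tm_t$. Replacing $m_t$ by $\min\{m_t,\tau\}$ costs at most
$$\sum_t(m_t-\tau)_+\le\sum_{t'}\sum_t(M_p(t,t')-\tau)_+\le\sum_{t'}(v_{t'}-\tau)_+=o(L).$$
Define the *conflict* of $p$ by $\operatorname{conf}(p)=L^{-1}\sum_t(u_t-m_t)\ge0$. By Lemma A.7, whp for all $p\in\mathcal P$,
$$\frac{\log\Lambda_p}L\le\frac{|J|}{2n}\,g(\tau)-\frac{c_\tau}2\operatorname{conf}(p)+\rho\tau+o(1).\tag{6}$$

**Step 4: the three terms.** The posterior probability of $x\notin K$ has mean $1-\gamma(K)=o(1)$. So whp $\Lambda\le2\sum_{p\in\mathcal P}\Lambda_p$. Since $\rho$ is arbitrary, (6) shows that whp $U:=L^{-1}\log\Lambda\le g(\tau)_+/2+o(1)$.

To pass to expectations, let $\Lambda^*=\prod_i\lambda_i(X[G_i])$. Given $(X,E)$, its logarithm is Gaussian with mean $V/2$ and variance $V$, where $V=\sum_tv_tX_t^2$. We have $\mathbb EV^2\le3\tau_L^2L^2$. Moreover, $\mathbb E[\Lambda/\Lambda^*]=1$, so $\log(\Lambda/\Lambda^*)$ has an exponential upper tail. Hence $\mathbb EU_+^2$ is bounded, and $\mathbb E(U-g(\tau)_+/2)_+\to0$.

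By (3), $\mathbb EU\ge g(\tau)_+/2-o(1)$. It follows that
$$L^{-1}\log\Lambda\to g(\tau)_+/2\quad\text{in }L^1,\tag{7}$$
which gives the limit of the divergence.

Lemma A.4 with $x=X$ and Fano's inequality give $I(E;Y\mid X)=nI(G_1;Y_1\mid X)\sim n\log L$. The limit of $I(X;Y)/L$ now follows from (2). ∎

### B.2 Proof of Theorem 5.2

**Part (i).** Here $g(\tau)<0$. Fix $\delta>0$ and let
$$\mathcal B=\{x\in K:\max_b\langle x,R_bX\rangle\ge\delta L\}.$$
Whp $X\in K$, and then $\gamma(\mathcal B)\le Le^{-\delta^2L/4}$. Put $\beta=\delta^2/(24\tau)$, and choose $\rho<\min\{1,\beta,\beta|g(\tau)|/(4\tau)\}$.

If the matched part of $(x,a)$ has $|J|\le\beta n$, then
$$\sigma^{-2}\sum_i\langle X[G_i],x[a_i]\rangle\le(\rho+2\beta)\tau_LL\le\delta^2L/8+o(L).$$
The pairs of this kind with $x\in\mathcal B$ thus have conditional expected weight at most $e^{-\delta^2L/8+o(L)}$. By (6) and Step 1, the pairs with $|J|>\beta n$ whp have weight at most $e^{-\beta|g(\tau)|L/4+o(L)}$.

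By (7), whp $\Lambda\ge e^{-o(L)}$. Hence whp $X'\in K\setminus\mathcal B$. Lemma A.5 gives $\mathcal R(n)\to1$.

**Part (ii).** Now $g(\tau)>0$. Fix $\theta>0$, and choose $\rho$ with $\rho\tau<\theta\min\{g(\tau),c_\tau\}/4$. By (6), (7) and Step 1, whp the matched part $p$ of the replica satisfies
$$|J|\ge(1-\theta)n,\qquad\operatorname{conf}(p)\le\theta .$$
Set $\Delta(t)=t-t'$, where $t'$ maximizes $M_p(t,t')$. The number of pairs $(i,s)\in J\times S$ with $G'_i-G_i\ne\Delta(G_i'+s)$ is exactly $\sigma^2L\operatorname{conf}(p)$, which is at most $\theta nk/\tau_L$. The views outside $J$ add at most $\theta nk$ pairs. Since $\theta$ is arbitrary, (ii) follows.

The final claim combines (i) with the lower bound in Lemma A.6. ∎

### B.3 Proofs of Theorem 6.1 and Corollary 6.1

For $A\subseteq\mathbb Z_L$, let $f_A(\ell)=|A\cap(\ell+S)|/k$ and $\theta_A=|A|/L$. The average of $f_A$ is $\theta_A$. Parseval's identity gives
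$$\frac1L\sum_\ell f_A(\ell)\big(1-f_A(\ell)\big)\ge\operatorname{gap}(S)\,\theta_A(1-\theta_A).\tag{8}$$

The replica shifts $G'_i$ are marginally i.i.d. and uniform. For independent random signs $\epsilon_i$,
$$\mathbb E\sup_A\Big|\frac1n\sum_i\epsilon_if_A(G_i')\Big|\le\frac{\sqrt L}{nk}\,\mathbb E\Big\|\sum_i\epsilon_i\mathbf 1_{G_i'+S}\Big\|\le\sqrt{\frac L{nk}}\to0 .$$
The map $y\mapsto y(1-y)$ is $1$-Lipschitz on $[0,1]$. By symmetrization and contraction [19], the empirical means of $f_A$ and $f_A(1-f_A)$ over $E'$ are whp within $o(1)$ of their averages, uniformly in $A$.

Take $\Delta$ from Theorem 5.2(ii). For $C\subseteq\mathbb Z_L$, let $\beta(C)$ be the fraction of views with $G_i'-G_i\in C$, and put $A=\Delta^{-1}(C)$. Uniformly in $C$,
$$\frac1n\sum_i\big|f_A(G_i')-\mathbf 1\{G_i'-G_i\in C\}\big|=o(1).$$
Thus $\beta(C)=\theta_A+o(1)$, and the empirical mean of $f_A(1-f_A)$ is $o(1)$. By (8), $\beta(C)(1-\beta(C))=o(1)$ uniformly in $C$.

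If every atom of $\beta$ had mass at most $1/2$, adding atoms one at a time would produce a set of mass in $[1/4,3/4]$. So some atom has mass above $1/2$, and hence mass $1-o(1)$.

Therefore $E'$ recovers all but $o(n)$ shifts up to a common shift. Lemma A.6 gives the risk, and Theorem 5.2 gives the matching lower bound on $n^*(\varepsilon)$. This proves Theorem 6.1.

For the corollary, we bound the modulus of each normalized Fourier coefficient in the definition of the gap.

1. For a uniformly random mask, it exceeds $1/2$ with probability at most $4e^{-k/16}$, by Hoeffding's inequality for sampling without replacement. Take a union bound over the frequencies.
2. Passing to the complement of $S$ bounds it by $(L-k)/k$.
3. For prime $L$, the summands are distinct $L$th roots of unity. Their sum is largest when they are consecutive, which gives the bound $\sin(\pi k/L)/(k\sin(\pi/L))$.

In each case the bound stays away from $1$. ∎

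### B.4 Proof of Theorem 6.2

We first construct an estimate that is accurate on every window.

**Lemma B.1.** *Fix $\zeta>0$ and $\eta\in(0,0.1)$ with $(1-\eta)\alpha>2$. There is $C=C(\alpha,\eta,\zeta)$ with the following property. Suppose $n=o(L)$, and whp every arc of $\lceil(1-2\eta)k\rceil$ positions contains at least $Ck/\log L$ of the $G_i$. Then some estimator $\hat x$ whp satisfies*
$$\min_b\max_a\|(R_b\hat x)[a]-X[a]\|^2\le\zeta k .$$

*Proof.* Put $w=\lfloor\eta k\rfloor$, $m=k-w$ and $\alpha'=(1-\eta)\alpha/2>1$. Choose $\delta>0$ with
$$\delta\le\min\{\eta/500,\ \zeta\eta/18\},\qquad\alpha'(1-4\delta)^2\ge1+\delta^2 .$$
Set $H=3\delta^{-2}(1+\log(3/\delta))$, $r=\lceil Hk/\log L\rceil$ and $C=8H/\eta$.

Write $X^{(b)}=(X_b,\dots,X_{b+m-1})$ for the segment at $b$. Condition on $(X,E)$ satisfying the coverage hypothesis, the multiplicity bound of Lemma A.2, and (4) for windows of lengths $m$ and $w$.

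Call $b$ *deep* if at least $2r$ of the $G_i$ lie in $[b-w,b]$. Each of those views contains a noisy copy of $X^{(b)}$. Splitting an arc into blocks of length at most $w$ shows that every arc of $m-w$ positions contains a deep position.

*Voting.* Take a $\delta\sqrt m$-net of the sphere of radius $\sqrt m$ in $\mathbb R^m$, with at most $(3/\delta)^m$ points. A view *votes* for a net point $z$ if one of its blocks of $m$ consecutive entries has inner product at least $(1-3\delta)m$ with $z$. Let $\mathcal U$ be the set of net points with at least $r$ votes.

For fixed $z$, different views vote independently. The noise in one inner product exceeds $xm$, for $x>0$, with probability at most $L^{-\alpha'x^2}$.

*Every listed point is close to a segment.* Suppose $\langle z,X^{(b)}\rangle<(1-4\delta)m$ for all $b$. There are two kinds of blocks.

- At most $nk$ blocks show a segment with $\langle z,X^{(b)}\rangle<\delta m$. Each causes a vote with probability at most $L^{-1-\delta^2}$.
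- By Lemma A.3, the remaining blocks show at most $8/\delta^2$ distinct segments. Each segment appears in at most $k\log L$ blocks, and each such block causes a vote with probability at most $L^{-\delta^2}$.

For large $L$, the expected number of votes is at most $rL^{-\delta^2/2}$. By Lemma A.1(d),
$$\mathbb P(z\in\mathcal U)\le L^{-\delta^2r/3}\le e^{-k}(3/\delta)^{-k}.$$
Take a union bound over the net. Whp every $z\in\mathcal U$ has an *address* $b(z)$ with
$$\|z-X^{(b(z))}\|^2\le9\delta m .$$
The address is unique, since distinct segments have squared distance at least $(2-o(1))m$.

*Every deep position is an address.* For deep $b$, some net point satisfies $\langle z,X^{(b)}\rangle\ge(1-2\delta)m$. Each of $2r$ views containing this segment fails to vote with probability at most $L^{-\delta^2}$. So $z\notin\mathcal U$ with probability at most $4^rL^{-\delta^2r}$. This is $o(1/L)$, because $r\to\infty$.

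*Assembly.* For $z,z'\in\mathcal U$ and $0\le j\le m-w$, compare entries $j,\dots,j+w-1$ of $z$ with the first $w$ entries of $z'$. If $b(z')=b(z)+j$, their distance is at most $6\sqrt{\delta m}\le0.3\sqrt w$. Otherwise it is at least $(\sqrt2-0.3-o(1))\sqrt w$.

Thresholding at $\sqrt w$ therefore identifies exactly these relations between addresses. Consecutive deep positions are at most $m-w$ apart, so the relations connect $\mathcal U$. We recover all addresses up to a common shift.

Partition the circle into blocks of length $w$, with at most one shorter block. Each block lies in the segment of some listed point; copy its values from that point. A window meets at most $2/\eta$ blocks, so its squared error is at most $18\delta m/\eta\le\zeta k$. ∎

**Upper bound in (i).** Take $n=\lceil(1+5\eta)L\log L/k\rceil=o(L)$. The number of shifts in an arc of Lemma B.1 is binomial, with mean at least $(1+\eta)\log L$. The required count $Ck/\log L$ is $o(\log L)$. By Lemma A.1(d), an arc fails with probability at most $L^{-1-\eta+o(1)}$, so the lemma applies.

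Take $\zeta=\varepsilon/2$. Averaging over $a$ shows that the loss is at most $\zeta$ whp. Output $0$ if assembly fails or the estimate has norm above $2\sqrt L$. The loss then has bounded second moment, so the risk is at most $\zeta+o(1)$. Finally, let $\eta\to0$.

**Lower bound in (i).** Take $n=\lfloor(1-\eta)L\log L/k\rfloor$, with $\eta\in(0,1)$. A position is uncovered with probability $(1-k/L)^n=L^{-1+\eta+o(1)}$. For positions at least $k$ apart, these events are negatively correlated, since $1-2k/L\le(1-k/L)^2$.

Apply Chebyshev's inequality to positions spaced $k$ apart. Since $k=L^{o(1)}$, any given arc occupying a fixed fraction of the circle whp contains an uncovered position.

Cut the circle just before each uncovered position. Every view lies within one piece. Whp the longest piece has length $o(L)$, so the number $N$ of pieces tends to infinity.

Reveal the noise and the unordered collection of pieces. Each piece comes with its signal values and with the labels and relative positions of its views. This information determines $Y$. All arrangements of the pieces around the circle have the same prior density. A conditionally independent copy $X'$ is therefore obtained by choosing a uniform cyclic order and a uniform rotation. The resulting permutation $\pi$ of positions is independent of $X$.

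Fix positions $t,t'$ in different pieces, and condition on the cyclic order of all pieces except that of $t'$. The $N-1$ places for this piece give distinct values of $\pi(t')-\pi(t)$. Thus $t$ and $t'$ have the same displacement with probability at most $1/(N-1)$.

Pairs within one piece form an $o(1)$ fraction of all pairs. Hence whp only $o(L^2)$ pairs share a displacement, and
$$\max_b\#\{t:\pi(t)+b=t\}=o(L).$$
This count is the trace of the quadratic form $\langle X',R_bX\rangle=\sum_tX_tX_{\pi(t)+b}$. Lemma A.1(a) and a union bound give $\max_b\langle X',R_bX\rangle\le o(L)$ whp. By Lemma A.5, $\mathcal R(n)\to1$.

**Proof of (ii).** Fix an admissible $\eta$, and take $\zeta=\delta_\alpha^2$ in Lemma B.1. With at least $\tau_0n_0$ views, the number of shifts in each arc has mean
$$\nu\ge\frac{0.8\,\tau_0k}{\alpha\log L}.$$
Since $k\ge\kappa\log^2L$, we can choose $\tau_0=\tau_0(\alpha,\kappa)$ so that $\nu\ge\max\{2Ck/\log L,\ 16\log L\}$. An arc then fails with probability at most $e^{-\nu/8}\le L^{-2}$, and the lemma applies.

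Let $n/n_0\to\tau\ge3\tau_0$. Split the views into two halves and build an estimate from each. Whp each estimate is within $\delta_\alpha\sqrt L$ of a shift of $X$. By (4), distinct shifts of $X$ have squared distance $(2-o(1))L$. Minimizing the distance between the two estimates therefore identifies their relative shift.

Align each view against the estimate built from the other half. Given $X$, that estimate is independent of the view. By Lemma A.4 and Markov's inequality, whp only $o(n)$ views are misaligned. After correcting the relative shift of the two halves, Lemma A.6 gives $\mathcal R(n)\to1/(1+\tau)$.

Together with the lower bound in Lemma A.6, this proves (ii) with $\varepsilon_0=1/(1+3\tau_0)$.

Finally, suppose $k$ is not $\Omega(\log^2L)$. Then (i) applies along a subsequence, on which $n^*(\varepsilon)/n_0\sim\alpha\log^2L/k\to\infty$ for every $\varepsilon$. So Conjecture 4.1 fails in this case. ∎
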